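# Source Identifiability of Nonnegative Least-Correlated Component Analysis by a Two-Row Exchange

Claude

*Autonomous unpublished manuscript*

**Abstract**—Nonnegative least-correlated component analysis ($n$LCA) selects an unmixing matrix by maximizing a determinant. Wang, Chi, Chan, and Wang proved that every maximizer recovers the sources up to order when the mixtures are noise-free, the sources are nonnegative and have pure-source samples, and the square mixing matrix is nonnegative and invertible with unit row sums. In this paper, that theorem is proved by one expansion of the determinant in two rows, followed by counting. The proof uses only that a determinant is linear in each row, vanishes when two rows agree, and is nonzero for an invertible matrix. It needs no Hadamard inequality, no property of volume, and no nonnegativity of the mixing matrix. Under the same assumptions, it also shows that a nonsingular feasible matrix is globally optimal if no change of at most two rows improves it. An example shows that two rows cannot be reduced to one.

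**Index Terms**—Nonnegative blind source separation, source identifiability, pure-source samples, volume maximization, row exchange.

## 1 INTRODUCTION

In nonnegative blind source separation, unknown nonnegative signals are to be recovered from unknown linear combinations of them. When the signals are correlated, as they often are in imaging, a geometric criterion can take the place of statistical independence. The $n$LCA method of Wang, Chi, Chan, and Wang [1] maximizes the volume spanned by the extracted sources while keeping them nonnegative. Its main guarantee [1, Theorem 2] is that, in a normalized noise-free model, the maximizer returns the true sources whenever each source appears alone in some sample.

The proof in [1] reduces this guarantee to a lemma: a stochastic matrix has determinant at most one in absolute value, with equality only for permutation matrices. The lemma is derived from Hadamard's inequality and a comparison of two norms, together with their equality cases. Fu, Huang, and Sidiropoulos [2] use the same chain of inequalities for nonnegative matrix factorization under the weaker sufficiently scattered condition. Recent results on maximum-volume factorization [3], [4] build on that theory.

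A second approach is geometric. If the true simplex contains every feasible simplex, it is the only one of largest volume. Abdolali, Barbarino, and Gillis [5, Theorem 2] argue in this way for a closely related problem, and their argument carries over to $n$LCA. It is the most briefly stated proof that we know. It rests on the interpretation of determinants as volumes and on the strict monotonicity of volume.

Two classical ideas are closest to the present work. One is the vertex exchange showing that some largest simplex in a polytope has its vertices among those of the polytope; see Gritzmann, Klee, and Larman [6] and Nikolov [7, Section 2.1]. The other is the expansion that bounds the permanent of a nonnegative matrix by the product of its row sums [8]. Neither idea is ours.

In this paper, we exchange two rows at once and obtain uniqueness directly. If two extracted sources contained a common true source, the optimal determinant would be an average of feasible determinants, with positive weight on a determinant having two equal rows. This is impossible, so no true source is shared, and counting finishes the proof. We have not seen the theorem proved in this way.

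Section 2 states the model and the assumptions. Section 3 gives the proof and two corollaries. Section 4 compares the proof with the existing arguments, and Section 5 concludes the paper.

## 2 PROBLEM FORMULATION

The notation follows [1]:

| | |
|---|---|
| $\mathbf{1}_N$ | All-one vector in $\mathbb{R}^N$ |
| $\mathbf{I}_N$ | Identity matrix of order $N$ |
| $\mathbf{e}_p$ | The $p$th column of $\mathbf{I}_N$ |
| $\succeq$ | Entrywise inequality |

A square matrix is called *stochastic* if its entries are nonnegative and each row sums to one.

The observed points $\mathbf{x}[n]\in\mathbb{R}^M$ and the source points $\mathbf{s}[n]\in\mathbb{R}^N$ are related by

$$
\mathbf{x}[n]=\mathbf{A}\mathbf{s}[n],\qquad n=1,\ldots,L, \tag{1}
$$

where $\mathbf{A}\in\mathbb{R}^{M\times N}$ is unknown. An unmixing matrix $\mathbf{W}\in\mathbb{R}^{N\times M}$ produces $\mathbf{y}[n]=\mathbf{W}\mathbf{x}[n]$. It recovers the sources up to order if $\mathbf{W}\mathbf{A}$ is a permutation matrix.

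The assumptions of [1] are as follows:

- ($\mathcal{A}1$) (nonnegative sources): $\mathbf{s}[n]\succeq\mathbf{0}$ for all $n$.
- ($\mathcal{A}2$) (nonnegative mixing): All entries of $\mathbf{A}$ are nonnegative.
- ($\mathcal{A}3$) (full rank): $M\ge N$ and $\operatorname{rank}(\mathbf{A})=N$.
- ($\mathcal{A}4$) (unit row sums): $\mathbf{A}\mathbf{1}_N=\mathbf{1}_M$.
- ($\mathcal{A}5$) (pure-source samples): For each $p$, there is an index $l_p$ such that $\mathbf{s}[l_p]=c_p\mathbf{e}_p$ with $c_p>0$.

The condition $c_p>0$ is implicit in [1], where it is needed to pass from (38) to (39). Without it, one all-zero sample would satisfy ($\mathcal{A}5$). Assumption ($\mathcal{A}2$) is not needed for any of our results.

For $M=N$, the $n$LCA problem [1, (24)] is

$$
\begin{aligned}
\max_{\mathbf{W}\in\mathbb{R}^{N\times N}}\quad &|\det(\mathbf{W})|\\
\text{s.t.}\quad &\mathbf{W}\mathbf{1}_N=\mathbf{1}_N,\quad \mathbf{W}\mathbf{x}[n]\succeq\mathbf{0},\ \forall n.
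\end{aligned}\tag{2}
$$

Each row of $\mathbf{W}$ is subject to the same constraints, independently of the other rows. Hence any $N\times N$ matrix whose rows are taken from feasible matrices is feasible.

## 3 SOURCE IDENTIFIABILITY OF THE $n$LCA

### 3.1 Case of $M=N$: Two-Row Exchange

The following is [1, Theorem 2] with ($\mathcal{A}2$) omitted.

**Theorem 1 (Source identifiability).** *Let $M=N$, and assume ($\mathcal{A}1$) and ($\mathcal{A}3$)–($\mathcal{A}5$). For every optimal solution $\mathbf{W}^\star$ of (2), the product $\mathbf{W}^\star\mathbf{A}$ is a permutation matrix.*

**Proof.** The matrix $\mathbf{B}=[b_{ip}]=\mathbf{W}^\star\mathbf{A}$ is stochastic, because

$$
\mathbf{B}\mathbf{1}_N=\mathbf{W}^\star\mathbf{1}_N=\mathbf{1}_N,\qquad c_p\mathbf{B}\mathbf{e}_p=\mathbf{W}^\star\mathbf{x}[l_p]\succeq\mathbf{0}. \tag{3}
$$

The matrix $\mathbf{A}^{-1}$ is feasible, because $\mathbf{A}^{-1}\mathbf{1}_N=\mathbf{1}_N$ and $\mathbf{A}^{-1}\mathbf{x}[n]=\mathbf{s}[n]\succeq\mathbf{0}$. In particular, $D=|\det(\mathbf{W}^\star)|>0$.

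Fix $i\ne j$. Let $\mathbf{W}_{pq}$ be $\mathbf{W}^\star$ with rows $i$ and $j$ replaced by rows $p$ and $q$ of $\mathbf{A}^{-1}$. This matrix is feasible, so $|\det(\mathbf{W}_{pq})|\le D$. When $p=q$, it has two equal rows and determinant zero. Since $\mathbf{W}^\star=\mathbf{B}\mathbf{A}^{-1}$, linearity in rows $i$ and $j$ gives

$$
D=\Big|\sum_{p,q}b_{ip}b_{jq}\det(\mathbf{W}_{pq})\Big|
\le D\sum_{p\ne q}b_{ip}b_{jq}
=D\Big(1-\sum_p b_{ip}b_{jp}\Big). \tag{4}
$$

Thus $b_{ip}b_{jp}=0$ for all $p$ and all $i\ne j$. Each column of $\mathbf{B}$ therefore has at most one positive entry, while each row has at least one. So there is exactly one in each row and each column, and the row sums make it equal to one. □

The proof is complete at this point, and the rest of this section records consequences.

The computation (3) applies to every feasible $\mathbf{W}$, so the feasible set is bounded. It is also closed and nonempty, so an optimum exists. All matrices $\mathbf{P}\mathbf{A}^{-1}$, with $\mathbf{P}$ a permutation matrix, are feasible and have the same objective value. By Theorem 1, they are exactly the optimal solutions.

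Taking $\mathbf{A}=\mathbf{I}_N$ makes the feasible set the set of all stochastic matrices. The determinant lemma [1, Lemma 1] is thus a consequence of Theorem 1 rather than an input to it.

### 3.2 Case of $M\ge N$: Volume Criterion

The criterion is first posed in [1, (13)] for rectangular mixing matrices. Let $\boldsymbol{y}_i=(y_i[1],\ldots,y_i[L])^T$, and let $V(\boldsymbol{y}_1,\ldots,\boldsymbol{y}_N)$ be the $N$-dimensional volume of the convex hull of $\mathbf{0},\boldsymbol{y}_1,\ldots,\boldsymbol{y}_N$. The problem is

$$
\begin{aligned}
\max_{\mathbf{W}\in\mathbb{R}^{N\times M}}\quad &V(\boldsymbol{y}_1,\ldots,\boldsymbol{y}_N)\\
\text{s.t.}\quad &\mathbf{W}\mathbf{1}_M=\mathbf{1}_N,\quad \mathbf{W}\mathbf{x}[n]\succeq\mathbf{0},\ \forall n.
\end{aligned}\tag{5}
$$

**Corollary 1.** *Assume ($\mathcal{A}1$) and ($\mathcal{A}3$)–($\mathcal{A}5$). For every optimal solution $\mathbf{W}^\star$ of (5), the product $\mathbf{W}^\star\mathbf{A}$ is a permutation matrix.*

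Appendix A gives the reduction to Theorem 1. Volume enters there only to translate the objective of (5) into a determinant.

### 3.3 Two-Row Optimality

The proof of Theorem 1 compares $\mathbf{W}^\star$ with very few other matrices, so its hypothesis can be weakened.

**Corollary 2.** *Let $M=N$, and assume ($\mathcal{A}1$) and ($\mathcal{A}3$)–($\mathcal{A}5$). Let $\mathbf{W}$ be nonsingular and feasible for (2). Suppose that no feasible matrix differing from $\mathbf{W}$ in at most two rows has a larger objective value. Then $\mathbf{W}\mathbf{A}$ is a permutation matrix, and $\mathbf{W}$ is globally optimal.*

**Proof.** Optimality was used in Theorem 1 only to obtain $D>0$ and $|\det(\mathbf{W}_{pq})|\le D$. Both hold here with $D=|\det(\mathbf{W})|$, so $\mathbf{W}\mathbf{A}$ is a permutation matrix. Such matrices $\mathbf{W}$ were shown to be optimal in Section 3.1. □

The corollary fails if "two rows" is replaced by "one row," even under ($\mathcal{A}1$)–($\mathcal{A}5$). Appendix B gives an example with $N=3$.

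## 4 COMPARISON WITH EXISTING PROOFS

All of the arguments begin with (3) and the feasibility of $\mathbf{A}^{-1}$. The existing ones then use the product rule for determinants to obtain $|\det(\mathbf{B})|\ge1$, and combine this with a sharp upper bound. We recall each in the shortest form known to us, writing $\mathbf{b}_i^T$ for the $i$th row of $\mathbf{B}$.

*Hadamard's inequality* [1], [2]. One has

$$
1\le|\det(\mathbf{B})|\le\prod_i\|\mathbf{b}_i\|_2\le\prod_i\|\mathbf{b}_i\|_1=1.
$$

Equality of the two norms makes each row a coordinate vector, and nonsingularity makes the rows distinct.

*Nested simplices* [5]. The simplex with vertices $\mathbf{0},\mathbf{b}_1,\ldots,\mathbf{b}_N$ lies inside the one with vertices $\mathbf{0},\mathbf{e}_1,\ldots,\mathbf{e}_N$. The ratio of their volumes is $|\det(\mathbf{B})|\ge1$. The simplices therefore coincide, and so do their vertex sets.

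*Permanent bound* [8]. With $\sigma$ ranging over the permutations and $f$ over all self-maps of $\{1,\ldots,N\}$,

$$
1\le|\det(\mathbf{B})|\le\sum_\sigma\prod_i b_{i\sigma(i)}\le\sum_f\prod_i b_{if(i)}=1.
$$

Two positive entries in one column would extend to a noninjective $f$ with positive product, making the last inequality strict. One then counts as in Theorem 1. This is the nearest relative of (4), which stops the expansion after two rows and lets optimality account for the others.

**TABLE 1.** Ingredients Beyond the Common Reduction and the Basic Row Properties of Determinants

| Argument | Additional ingredients |
|---|---|
| Hadamard's inequality | Product rule; Hadamard's inequality; comparison of the $\ell_2$ and $\ell_1$ norms with its equality case |
| Nested simplices | Product rule; determinant as volume; strict monotonicity of volume for convex bodies; uniqueness of the vertices of a simplex |
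| Permanent bound | Product rule; Leibniz formula; expansion over all $N^N$ maps; construction of a noninjective term; counting |
| Two-row exchange | Counting |

Table 1 shows the sense in which the present proof is simpler. If their supporting theorems are granted, the first two arguments can be stated as briefly as ours, or more briefly. The two-row exchange has comparable length with no such theorem behind it, and it never computes the optimal value. It uses no roots or limits, so Theorem 1 holds verbatim over any ordered field. On the other hand, Hadamard's inequality also handles sufficiently scattered sources [2], and we make no claim about that setting.

## 5 CONCLUSIONS

For noise-free mixtures satisfying ($\mathcal{A}1$) and ($\mathcal{A}3$)–($\mathcal{A}5$), the identifiability of $n$LCA follows from the single estimate (4). A true source shared by two outputs would put positive weight on a determinant with a repeated row, which optimality forbids. In the square case, the same estimate shows that a nonsingular feasible matrix is globally optimal once no change of at most two rows improves it.

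## APPENDIX A

## PROOF OF COROLLARY 1

For any feasible $\mathbf{W}$, the computation (3), with $\mathbf{A}\mathbf{1}_N=\mathbf{1}_M$, shows that $\mathbf{B}=\mathbf{W}\mathbf{A}$ is stochastic. Conversely, let $\mathbf{B}$ be stochastic and let $\mathbf{C}$ be a left inverse of $\mathbf{A}$. Then $\mathbf{W}=\mathbf{B}\mathbf{C}$ satisfies

$$
\mathbf{W}\mathbf{A}=\mathbf{B},\qquad
\mathbf{W}\mathbf{1}_M=\mathbf{B}\mathbf{1}_N=\mathbf{1}_N,\qquad
\mathbf{W}\mathbf{x}[n]=\mathbf{B}\mathbf{s}[n]\succeq\mathbf{0}.
$$

So $\mathbf{W}\mathbf{A}$ ranges over exactly the stochastic matrices.

Let $\boldsymbol{s}_p=(s_p[1],\ldots,s_p[L])^T$. These $N$ vectors are linearly independent, as their coordinates $l_1,\ldots,l_N$ show. Since $\boldsymbol{y}_i=\sum_p b_{ip}\boldsymbol{s}_p$,

$$
V(\boldsymbol{y}_1,\ldots,\boldsymbol{y}_N)=|\det(\mathbf{B})|\,V(\boldsymbol{s}_1,\ldots,\boldsymbol{s}_N),
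$$

and the last factor is a positive constant. Hence $\mathbf{W}^\star\mathbf{A}$ maximizes $|\det(\mathbf{B})|$ over the stochastic matrices. This is problem (2) for the same sources with mixing matrix $\mathbf{I}_N$, and Theorem 1 applies. □

## APPENDIX B

## FAILURE OF ONE-ROW OPTIMALITY

The example is the familiar triangle formed by the midpoints of the sides of a triangle. Take any sources satisfying ($\mathcal{A}1$) and ($\mathcal{A}5$), and let

$$
\mathbf{A}=\frac12\begin{pmatrix}1&1&0\\0&1&1\\1&0&1\end{pmatrix},\qquad
\mathbf{A}^{-1}=\begin{pmatrix}1&-1&1\\1&1&-1\\-1&1&1\end{pmatrix}.
$$

Assumptions ($\mathcal{A}2$)–($\mathcal{A}4$) hold, and $\mathbf{W}=\mathbf{I}_3$ is feasible with objective value $1$. By (3), each row of a feasible matrix is a convex combination of the rows of $\mathbf{A}^{-1}$, so its entries lie in $[-1,1]$. Replacing row $i$ of $\mathbf{I}_3$ by such a row $(w_1,w_2,w_3)$ gives objective value $|w_i|\le1$. Thus no change of one row improves $\mathbf{I}_3$, although the optimal value is $|\det(\mathbf{A}^{-1})|=4$.

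## REFERENCES

[1] F.-Y. Wang, C.-Y. Chi, T.-H. Chan, and Y. Wang, "Nonnegative Least-Correlated Component Analysis for Separation of Dependent Sources by Volume Maximization," *IEEE Trans. Pattern Analysis and Machine Intelligence*, vol. 32, no. 5, pp. 875-888, 2010.

[2] X. Fu, K. Huang, and N.D. Sidiropoulos, "On Identifiability of Nonnegative Matrix Factorization," *IEEE Signal Processing Letters*, vol. 25, no. 3, pp. 328-332, 2018; arXiv:1709.00614.

[3] O. Vu Thanh and N. Gillis, "Maximum-Volume Nonnegative Matrix Factorization," arXiv:2602.04795, 2026.

[4] Q. Qi, Z. Chen, and P.G.M. van der Heijden, "Identification of NMF by Choosing Maximum-Volume Basis Vectors," arXiv:2603.24227, 2026.

[5] M. Abdolali, G. Barbarino, and N. Gillis, "Dual Simplex Volume Maximization for Simplex-Structured Matrix Factorization," *SIAM J. Imaging Sciences*, vol. 17, no. 4, pp. 2362-2391, 2024. Theorem numbering as in arXiv:2403.20197.

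[6] P. Gritzmann, V. Klee, and D. Larman, "Largest $j$-Simplices in $n$-Polytopes," *Discrete and Computational Geometry*, vol. 13, pp. 477-515, 1995.

[7] A. Nikolov, "Randomized Rounding for the Largest Simplex Problem," arXiv:1412.0036, 2014.

[8] H. Minc, *Permanents*. Addison-Wesley, 1978.
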